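# A low-degree direct-sum theorem for additive models with independent groups and its applications

Claude

*Autonomous unpublished manuscript*

*Abstract:* Backfitting estimates an additive model one component at a time, treating the components not yet estimated as noise. We study whether a joint method can do better. For independent groups of predictors, bounded components with independent priors, and Gaussian errors, we prove a direct-sum theorem. If enough components are each hard to predict by degree-$D$ polynomials at noise variance $w$, then their sum obstructs all such polynomials as much as Gaussian noise of variance $w$ does. The function classes and within-group designs are arbitrary. Under rate and growth conditions, one-group sample thresholds then determine the threshold of the whole model through a max–min formula that backfitting attains. We compute this threshold for the sparse groupwise additive multiple-index model with any number of groups, assuming standard Gaussian predictors, unknown smooth bounded links from a fixed finite family, and noise at least as large as one component. Up to logarithmic factors, a polynomial-time estimator attains the oracle rate above the threshold, and polynomials of polylogarithmic degree fail below it. The result covers links whose least squares coefficient vanishes.

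*Key words and phrases:* Additive models, backfitting, high dimensionality, low-degree polynomials, multiple-index models.

## 1. Introduction

Additive models are a standard compromise between flexibility and interpretability. Their statistical theory is well developed: a component can often be estimated as accurately as if the others were known (Mammen, Linton and Nielsen 1999; Gregory, Mammen and Wahl 2021). When each component depends on a large group of predictors, however, fitting even one of them can be a nonconvex problem. A feasible method may then need far more observations than that theory suggests.

A leading example is groupwise dimension reduction (Li, Li and Zhu 2010). With predictors divided into non-overlapping groups $V_k\in\mathbb R^{p_k}$, the groupwise additive multiple-index model is
$$Y=\sum_{k=1}^K g_k(\beta_k^\top V_k)+\epsilon. \tag{1.1}$$
Wang, Zhang, Liang and Zhu (2015) showed that, under a linearity condition, the least squares coefficient vector has blocks $\phi_k\beta_k$. One linear fit thus recovers every index with $\phi_k\ne0$. Their Remark 1 points out that $\phi_k$ may vanish, and suggests following least squares by a more elaborate method for such groups. How many observations does any feasible method then need, and how does the answer depend on $K$?

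For a fixed number of Gaussian indices, such questions are answered by the generative exponent and its extensions (Damian et al. 2024; Damian, Lee and Bruna 2025; Latourelle-Vigeant and Misiakiewicz 2026). Chen et al. (2026) treated one sparse index. Less is known when $K$ grows, and the closest work concerns indices that share $p$ predictors. For polynomial links with first nonzero Hermite coefficient of order $\ell>2$, Oko et al. (2024) gave an algorithm using about $Kp^{\ell-1}$ observations. They proved a lower bound $Kp^{\ell/2}$ for correlational queries, and a general statistical query bound for specially constructed links. Defilippis et al. (2026) found the threshold of approximate message passing for even links when $p\to\infty$ before $K\to\infty$, and left the non-even case open.

A basic difficulty is that the other components are not really noise. They are deterministic functions of observed predictors, and a joint method might exploit this. The standard lower bound for low-degree estimation (Schramm and Wein 2022) needs independent noise. Wein (2023) overcame a similar difficulty in tensor decomposition by an argument tailored to that problem. To our knowledge, no general reduction from a sum of components to a single component was available.

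We give such a reduction for additive models with independent groups, bounded components and Gaussian errors. It uses only the fact that the components are hard one at a time, not the reason why. It is a computational counterpart of the effective interference principle in multiuser communication (Tse and Hanly 1999). If group $k$ alone needs $N_k(w)$ observations at noise variance $w$, then, under the conditions of Theorem 2, the whole model needs
$$n^*=\max_{\emptyset\ne S\subseteq\{1,\dots,K\}}\ \min_{k\in S}N_k(\sigma^2+|S|) \tag{1.2}$$
observations, up to logarithmic factors. Here $\sigma^2$ is the error variance and the components are bounded by one. The upper bound is attained by backfitting, and the lower bound holds for low-degree polynomials.

Section 2 states the direct-sum theorem and derives (1.2). In Subsection 3.1 we compute $N_k$ for model (1.1) with standard Gaussian predictors and smooth bounded links. Subsection 3.2 draws the consequences for least squares. All proofs are in the supplementary document at the end of the paper.

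## 2. Hardness and estimation

We observe $n$ independent copies of $(V_1,\dots,V_K,Y)$, where
$$Y=\sum_{k=1}^K f_k(V_k)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2),\quad\sigma>0. \tag{2.1}$$
The variables $V_1,\dots,V_K,\epsilon$ are independent, and the law of each $V_k$ is arbitrary. The components satisfy $Ef_k(V_k)=0$ and $|f_k|\le B_k$. For lower bounds they are drawn from independent priors, which are also arbitrary.

A *target* of group $k$ is a square-integrable function $x$ of $f_k$ and of an independent test point $V_{k0}$ distributed as $V_k$. A *degree-$D$ statistic* is a square-integrable polynomial of degree at most $D$ in the responses. Its coefficients may be any functions of the predictors and the test point. Least squares and linear smoothers have degree one.

Let $\mathcal R(x)$ be the smallest mean squared error of a degree-$D$ statistic for $x$ in (2.1). Let $\mathcal R(x;m,w)$ be the same quantity for $m$ observations from the *one-group model*
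$$Y=f_k(V_k)+\sqrt w\,Z,\qquad Z\sim N(0,1).$$
Write $r_k(m,w)=\mathcal R(f_k(V_{k0});m,w)$ for the one-group prediction risk. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $n,D\ge1$, $0<\gamma\le1$ and $w\ge\sigma^2$. Suppose that a set $S$ of groups satisfies $B_l^2\le w$ and $r_l(2n,w)\ge\gamma B_l^2$ for all $l\in S$, and*
$$\sum_{l\in S}B_l^2\ \ge\ C_0\gamma^{-2}D\log\Big(\frac{eDw}{\gamma\sigma^2}\Big)\,w. \tag{2.2}$$
*Then, for every group $k$ and every target $x$ of that group,*
$$\mathcal R(x)\ge\mathcal R(x;n,w).$$

The true error variance enters only through a logarithm, so the model may be almost noiseless. Condition (2.2) involves neither $n$ nor the dimensions.

We next turn to estimation. Take $B_k=1$ and $\sigma\ge1$, and write $\|f\|^2=Ef(V_k)^2$. A variable $\xi$ is *noise of level $w$* if $E\xi=0$ and $E\exp\{|\xi|/(3\sqrt w)\}\le3$. Suppose that the prior of $f_k$ is supported on a class $\mathcal F_k$. The following conditions say that a positive function $N_k$ is a sample threshold for group $k$ alone. In (A2) and (A3), $w$ ranges over $[1,40\sigma^2+K]$.

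(A1) For some $J\ge1$, $aN_k(w)\le N_k(aw)\le a^JN_k(w)$ for all $a,w\ge1$.

(A2) A procedure maps $m\le n$ copies of $(V_k,f_k(V_k)+\xi)$ to a centered function $\hat f_k$ with $|\hat f_k|\le2$. If $f_k\in\mathcal F_k$, $\xi$ is noise of level $w$ independent of $V_k$, and $m\ge\Lambda N_k(w)$, then $\|\hat f_k-f_k\|^2\le\Lambda N_k(w)/m$ with probability at least $1-\eta$.

(A3) $r_k(m,w)\ge\gamma$ whenever $m\le N_k(w)/\Lambda'$.

We use backfitting (Buja, Hastie and Tibshirani 1989) with sample splitting. Let $T=\lceil\log_2(K+1)\rceil$, and form $T+1$ subsamples of size $m=\lfloor n/(T+1)\rfloor$. Start from $\hat f_k=0$. On each subsample in turn, update all groups simultaneously by applying the $k$th procedure to the partial residuals $Y-\sum_{l\ne k}\hat f_l(V_l)$.

**Theorem 2.** *Let $B_k=1$ and $\sigma\ge1$, assume (A1), and define $n^*$ by (1.2).*

*(i) Assume (A2) and $m\ge40^J\Lambda n^*\log(eK)$. With probability at least $1-K(T+1)\eta$, every procedure receives noise of level $40\sigma^2$ in the last round, and $\|\hat f_k-f_k\|^2\le40^J\Lambda N_k(\sigma^2)/m$ for all $k$.*

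*(ii) Assume (A3). Let $S$ attain the maximum in (1.2), and put $\Gamma=C_0\gamma^{-2}D\log(eDK/\gamma)$ and $w=\max\{\sigma^2,|S|/\Gamma\}$. If $2n\le n^*/\{\Lambda'(2\Gamma)^J\}$, then every $k\in S$ has $N_k(w)\ge n^*/(2\Gamma)^J$, and $\mathcal R(x)\ge\mathcal R(x;n,w)$ for its targets. In particular, $\mathcal R(f_k(V_{k0}))\ge\gamma$.*

Thus a set of groups blocks estimation when none of its members can be estimated with the others treated as noise. Up to logarithmic factors, this is the only obstruction.

**Remark 1.** Polynomials of polylogarithmic degree are a standard proxy for polynomial-time methods (Schramm and Wein 2022), although exceptions are known in noiseless problems (Zadik et al. 2022). Our lower bounds are unconditional for this class, but they are not proofs of hardness for all polynomial-time algorithms. Our estimator runs in polynomial time when the one-group procedures do, but is not itself a polynomial. Theorem 1 needs independence only among the groups in $S\cup\{k\}$, since the others can be averaged out of any statistic. We do not treat general dependence between groups.

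## 3. Applications

### 3.1. Groupwise additive multiple-index models: A four-stage procedure

Return to (1.1), with $f_k(v)=g_k(\beta_k^\top v)$ and $d=\sum_kp_k$. Let $h_\ell$ be the orthonormal Hermite polynomials and $\hat g_\ell=E\{g(Z)h_\ell(Z)\}$. We impose two conditions.

(C1) The groups are independent, $V_k\sim N(0,I_{p_k})$, and $\epsilon\sim N(0,\sigma^2)$ is independent of them, with $\sigma\ge1$. Each $\beta_k$ is a unit vector with at most $s_k$ nonzero entries, where $2\le s_k\le p_k$.

(C2) The links belong to a fixed finite family $\mathcal G$. Each $g\in\mathcal G$ has $|g|\le1$, $Eg(Z)=0$ and $Eg(Z)^2>0$. For some integer $J$, $\sum_{\ell>r}\hat g_\ell^2\le J\exp(-r^{1/J})$ for all $r$.

Nonconstant trigonometric polynomials and the probit link satisfy (C2) after centering and scaling. Linear links are unbounded and are excluded. The number of groups is unrestricted.

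For a link $g$, let $\ell^*=\min\{\ell:\hat g_\ell\ne0\}$ be its information exponent (Ben Arous, Gheissari and Jagannath 2021). For $1\le\ell\le\ell^*$, put
$$j_\ell=\min\big\{j\ge1:E\{g(Z)^jh_\ell(Z)\}\ne0\big\}.$$
The number $j_2$ is the noise sensitivity exponent of Defilippis et al. (2026). Enlarge $J$ so that it bounds $\ell^*$ and every finite $j_\ell$ over $\mathcal G$. For a group with link $g$, dimension $p$ and sparsity $s$, let $\bar p=\min(p,s^2)$ and
$$N(w)=\max_{\bar p^{-1/2}\le q\le s/\bar p}\ \ \min_{\ell\le\ell^*:\ j_\ell<\infty}\ \bar p\,q^{2-\ell}w^{j_\ell}. \tag{3.1}$$
Informally, $q$ is the squared correlation with $\beta$ reached so far, and the $\ell$th term is the cost of increasing it with moments of order $\ell$. The function $N$ satisfies (A1), and $sw\le N(w)\le\bar p^Jw$.

Let $L=\log(n+d+\sigma^2)$. Constants $C$ depend only on $\mathcal G$ and $J$, and may change from line to line. The one-group procedure uses only $J$ and $L$, and splits its sample into $O(L)$ equal parts.

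Let $H_\ell(v)$ be the symmetric tensor with $\langle H_\ell(v),b^{\otimes\ell}\rangle=h_\ell(b^\top v)$ for unit vectors $b$. For $1\le j,\ell\le J$ and $0\le2a<\ell$, a *step of type $(j,\ell,a)$* maps a unit vector $u$ to the normalization of
$$z=\text{average over a fresh part of }\ y_i^{\,j}\,H_\ell(v_i)\big[I^{\otimes a},u^{\otimes(\ell-1-2a)},\,\cdot\,\big]. \tag{3.2}$$
Type $(1,1,0)$ is the least squares direction with known covariance. To *truncate* is to keep a given number of the largest coordinates in absolute value and normalize.

S1. From a coordinate vector, make one step, then either $0$ or $\lceil\log_2p\rceil$ steps of a second type, and truncate.

S2. Make one step of a type $(1,\ell,0)$ and truncate, obtaining $\hat\beta$.

S3. On each of $\lceil15L\rceil$ fresh parts, form $\sum_{\ell=1}^{r}\tilde g_\ell h_\ell(\hat\beta^\top v)$, where $r=\lceil(2L)^J\rceil$ and $\tilde g_\ell$ is the average of $y_ih_\ell(\hat\beta^\top v_i)$. Clip this function to $[-1,1]$ and center it.

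S4. Run S1–S3 for all starting coordinates, types, lengths and truncation levels, sharing the parts among runs. Return the candidate $\hat f$, with its $\hat\beta$, that has the smallest residual sum of squares on a last part.

There are $O(p^3L)$ candidates. The running time is polynomial, counting a univariate Gaussian integral as one operation. Partial traces and response transformations come from Hopkins et al. (2016) and Damian et al. (2024), and truncated power steps from Yuan and Zhang (2013).

**Proposition 1.** *Let $Y=g(\beta^\top V)+\xi$, with $V,\beta,g$ as in (C1) and (C2). Let $\xi$ be independent noise of level $w\in[1,40\sigma^2+K]$. Given $m$ observations with $(CL)^CN(w)\le m\le n$, with probability at least $1-e^{-4L}$,*
$$\|\hat f-f\|^2+\min_\pm|\hat\beta\pm\beta|^2\le(CL)^Csw/m.$$

For the converse, take $s$ disjoint blocks of $M=\lfloor\bar p/s\rfloor$ coordinates, and use the prior
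$$\beta=s^{-1/2}(\eta_1+\dots+\eta_s), \tag{3.3}$$
where the $\eta_b$ are independent and $\eta_b$ is a uniform signed coordinate vector of block $b$.

**Proposition 2.** *Consider the one-group model with $V\sim N(0,I_p)$, a known link satisfying (C2), the prior (3.3), and $w\ge1$. Let $x=\psi(\beta^\top V_0)$, where $V_0$ is the test point, $E\psi(Z)=0$ and $E\psi(Z)^2\le1$. Then, with $N=N(w)$,*
$$\mathcal R(x;m,w)\ge(1-1/s)E\psi(Z)^2-m\{CD\log(eN)\}^C/N.$$

Together with Theorem 2, these propositions give the threshold for the whole model.

**Theorem 3.** *Assume (C1) and (C2), and define $n^*$ by (1.2) and (3.1).*

*(i) If $n\ge(CL)^Cn^*$, backfitting with S1–S4 runs in polynomial time and, with probability at least $1-1/n$,*
$$\|\hat f_k-f_k\|^2+\min_\pm|\hat\beta_k\pm\beta_k|^2\le(CL)^C\sigma^2s_k/n\quad\text{for all }k.$$

*(ii) Let $D\ge1$, $0<\delta<1$ and $n\le\delta n^*/(CDL)^C$. Draw the $\beta_k$ independently from (3.3), and let $k$ belong to a set attaining the maximum in (1.2). Even with known links, every matrix $\widehat M$ of degree-$D$ statistics satisfies*
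$$E\|\widehat M-\beta_k\beta_k^\top\|_F^2\ge1-1/s_k-\delta,$$
*and $\mathcal R(f_k(V_{k0}))\ge(1-1/s_k)Eg_k(Z)^2-\delta$.*

Up to logarithms, the rate in (i) is that of sparse linear regression with all other components known. In (ii), the zero matrix has risk one.

### 3.2. Least squares and large-$K$ problems

Under (C1), the constant of Wang et al. (2015) is $\phi_k=E\{Zg_k(Z)\}$. If it is nonzero, then $N_k(w)=s_kw$.

**Corollary 1.** *Assume (C1), (C2) and $\phi_k\ne0$ for all $k$. Then $n^*$ is within a factor $2\log(eK)$ of $\sum_ks_k+\sigma^2\max_ks_k$.*

When $\phi_k=0$, the answer can involve fractional powers of $K$.

**Corollary 2.** *Assume (C1) and (C2) with $\sigma=1$, and let all groups share $p$, $s$ and $g$. If $\ell^*=\ell\ge2$ and $E\{Zg(Z)^2\}\ne0$, then*
$$n^*\asymp\min\big\{sK^2,\ \ \bar p\,K^{2-1/(\ell-1)},\ \ \bar p^{\,\ell/2}K\big\}.$$

For example, let $g$ be a centered and rescaled version of
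$$\sin t+\cos t-\tfrac14e^{3/2}(2\sin2t+\cos2t).$$
Here $\ell^*=3$, and $E\{Zg(Z)^2\}\approx-0.52$ before rescaling. For dense indices we obtain
$$n^*\asymp d\,\min(K,p)^{1/2}.$$
For $K\le p$ this is $K^{3/2}p$. The law $K^{j_2}p$, found for even links with shared predictors by Defilippis et al. (2026), therefore does not extend to non-even links in the groupwise model.

Formula (1.2) also evaluates the suggestion of Wang et al. (2015). Let $\sigma=1$, and let all groups share $p$ and $s$. Suppose that $K_0$ groups have a common link with $\phi=0$ and threshold function $N$, and the others have $\phi_k\ne0$. Then
$$n^*=\max\{s(K+1),\ N(K_0+1)\}.$$
Groups that least squares can find do not interfere with the rest, whereas the remaining groups do interfere with one another.

**Remark 2.** These barriers are computational. Under (C1) and (C2), with the $s_k$ known, an exhaustive search attains the rate in Theorem 3(i) once $n\ge(CL)^C(\sum_ks_k+\sigma^2\max_ks_k)$. In the dense example above, this is $d$ up to logarithms.

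## Supplementary Document

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_r$ for $L^r$ norms, and $\|\cdot\|=\|\cdot\|_2$. For a standard Gaussian vector $z$, Hermite tensors of different orders are orthogonal. Also $\|\langle H_r(z),A\rangle\|\le|A|$, with equality for symmetric $A$, and
$$E\{H_r(z)\psi(z)\}=E\nabla^r\psi(z)/\sqrt{r!}$$
for polynomials $\psi$.

### A.1. Proof of Theorem 1

We construct a variable $W$ of small norm such that $E(xF)=E(WF)$ for every degree-$D$ statistic $F$. This dual formulation and its expression in the Hermite basis are known (Wein 2023; Sohn and Wein 2025; Fu et al. 2026). The new point is that the hardness of the other groups supplies the identities needed to build $W$.

Rescale so that $w=1$. Then $\sigma\le1$, and $B_l\le1$ for $l\in S$. Let $X_l\in\mathbb R^n$ contain the values of $f_l$ at the observed predictors. Since signals are bounded and noise is nondegenerate, a polynomial is square-integrable exactly when its coefficients are. Degree-$D$ statistics therefore form a closed space, stable under differentiation.

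An *operator* is a list $U=(U_0,\dots,U_D)$ of random tensors on $\mathbb R^n$, with $U_r$ of order $r$. It acts on polynomials by $UF=\sum_r\langle U_r,\nabla^rF\rangle$. Operators commute.

Consider a one-group model $y=X+z$, and let $\omega$ collect its component, predictors and any test point. Suppose that $e=\sum_{r\le D}\langle e^{(r)},H_r(z)\rangle$, with symmetric tensors $e^{(r)}$ depending on $\omega$. For a degree-$D$ statistic $F$, put $\tilde F=\exp(-\Delta/2)F$, where $\Delta$ is the Laplacian. This is again a degree-$D$ statistic, and $E_z\tilde F(X+z)=F(X)$. Hence
$$E\{e\tilde F(y)\}=\sum_{r\le D}(r!)^{-1/2}E\langle e^{(r)},\nabla^rF(X)\rangle. \tag{A.1}$$

*Step 1. An identity from one hard group.* Fix $l\in S$ and suppress the subscript. Consider its one-group model with $2n$ observations, labeled $1,\dots,n,1',\dots,n'$. The unprimed ones use the actual predictors, and the primed ones use independent auxiliary copies.

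Let $\hat x_i$ be the projection of $X_i-X_{i'}$ onto the degree-$D$ statistics, and put
$$e_i=X_i-X_{i'}-\hat x_i,\qquad\rho=Ee_i^2,\qquad\bar e_i=E(e_i\mid z).$$
Define the operator $A_i$ by restricting the tensors $e_i^{(r)}/\sqrt{r!}$ to unprimed indices. Since $e_i$ is orthogonal to $\tilde F$, (A.1) gives
$$E\{A_iF(X)\}=0 \tag{A.2}$$
for every degree-$D$ polynomial $F$ in the unprimed coordinates, with coefficients depending on the predictors.

Exchanging observations $i$ and $i'$ preserves the joint law. It changes the sign of $e_i$ and fixes $e_j$ for $j\ne i$. Thus the $e_i$ are centered and mutually orthogonal, and so are the $\bar e_i$. The same exchange gives $E(e_iz_j)=0$ for unprimed $j\ne i$. Since $E(e_iy_i)=0$,
$$E(e_iz_i)=-E(e_iX_i)=-\tfrac12E\{e_i(X_i-X_{i'})\}=-\rho/2.$$
Therefore $EA_{i,0}=0$, and $EA_{i,1}$ is $-\rho/2$ times the $i$th coordinate vector.

To bound the higher-order means, let $\psi=\partial\hat x_i/\partial y_i$. Both $y_i\psi$ and $\partial_i\psi$ are degree-$D$ statistics. Integration by parts in $z_i$ yields
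$$0=E(e_iy_i\psi)=E(e_iX_i\psi)-E\psi^2+E(e_i\partial_i\psi)=E(e_iX_i\psi)-E\psi^2.$$
Hence $E\psi^2\le B^2\rho$. By antisymmetry, $\bar e_i$ has mean zero given all noise variables other than $z_i,z_{i'}$. The Gaussian Poincaré inequality in these two variables, followed by Jensen's inequality, gives $E\bar e_i^2\le2E\psi^2\le2B^2\rho$. Consequently, for unit $u\in\mathbb R^n$ and every $r$,
$$\Big\|\sum_iu_iA_{i,r}\Big\|^2\le\rho,\qquad\Big|\sum_iu_iEA_{i,r}\Big|^2\le2B^2\rho. \tag{A.3}$$

Finally,
$$\gamma B^2/10\le\rho\le2. \tag{A.4}$$
The upper bound follows from $\rho\le E(X_1-X_{1'})^2$. For the lower bound, let $\varphi$ be the standard normal density. Given $\omega$ and the other responses, $(y_1,y_{1'})$ has density at least $\varphi(|a|+1)\varphi(|a'|+1)$ at $(a,a')$. This function has integral $\{2\Phi(-1)\}^2>1/10$.

Fix $(y_1,y_{1'})=(a,a')$ in $\hat x_1$ and average over the predictor of observation $1'$. The term $X_{1'}$ averages to zero. What remains is a degree-$D$ predictor of $X_1$ from the other $2n-2$ observations, with the first predictor as test point. Jensen's inequality gives $\rho\ge r_l(2n-2,1)/10\ge r_l(2n,1)/10$, proving (A.4).

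*Step 2. Averaging over a batch.* Put
$$\theta=\sqrt\gamma/40,\qquad T_0=\big\lceil D\log_2\{\sqrt D/(\sigma\theta)\}\big\rceil.$$
By (2.2) and (A.4), for large $C_0$ the set $S\setminus\{k\}$ contains $T_0$ disjoint batches, each with $R=\sum_l\rho_l\ge2\cdot10^5/\gamma$. For one batch, define
$$Q_i=\partial_i+\frac2R\sum_{l\in\text{batch}}A_i^{(l)}.$$
The means of its terms of order zero and one vanish. Use independence of the groups for the centered part, and (A.3) with $B_l^2\le10\rho_l/\gamma$ for the mean. For unit $u$, this gives
$$\Big\|\sum_iu_iQ_{i,b}\Big\|\le q_b:=2R^{-1/2}+9\gamma^{-1/2}\mathbf 1(b\ge2).$$
Our choices of $\theta$ and $R$ ensure that
$$\sum_{b\ge0}\theta^{b-1}q_b\le\frac{2}{\theta(1-\theta)\sqrt R}+\frac{9\theta}{\sqrt\gamma(1-\theta)}\le\frac12. \tag{A.5}$$

*Step 3. A contraction.* Put $[U]=\sum_r\theta^r\|U_r\|$. Suppose that $U_0=0$ and that $U$ depends only on $\omega_k$ and on other batches. Write $U=\sum_iU^{[i]}\partial_i$, where $U^{[i]}$ consists of the slices $U_r[i,\cdot]$. Define
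$$U^+=\sum_iU^{[i]}Q_i,$$
discarding orders above $D$.

Let $F$ be a degree-$D$ statistic of the full model, with response vector $y$. For $l$ in the batch, condition on everything except $\omega_l$. Then $U^{[i]}F(y)$ is a polynomial in $X_l$, whose coefficients depend on $\omega_l$ only through its predictors. By (A.2),
$$E\{U^+F(y)\}=E\{UF(y)\}. \tag{A.6}$$

The terms $U_r$ and $Q_{i,b}$ contribute the tensor $\sum_iQ_{i,b}\otimes U_r[i,\cdot]$, of order $r-1+b$. Condition on $U$ and apply Step 2 for each value of the remaining $r-1$ indices. This bounds the norm of the tensor by $q_b\|U_r\|$. By (A.5),
$$[U^+]\le[U]/2. \tag{A.7}$$
Moreover $E(U_0^+\mid\omega_k)=0$, because $EQ_{i,0}=0$ and the batch is independent of $(U,\omega_k)$.

*Step 4. Construction of $W$.* Let $\hat x$ be the projection of $x$ in the one-group model for group $k$ with $n$ observations. Put $G=\hat x^{(0)}$ and $\delta^2=E\hat x^2-EG^2$. In that model,
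$$E\{xF(X_k)\}=E(x\tilde F)=E(\hat x\tilde F).$$
Apply this and (A.1) conditionally on the other groups and the errors. For every degree-$D$ statistic of the full model, we obtain
$$E(xF)=E(GF)+E(UF),$$
where $U_0=0$ and $U_r=\hat x^{(r)}/\sqrt{r!}$ for $r\ge1$. In particular, $[U]\le\delta/39$.

Apply Step 3 with the $T_0$ batches in turn, each time setting aside the new term of order zero. By (A.7), the terms set aside have total norm at most $[U]$. The remaining operator $U^*$ has $[U^*]\le2^{-T_0}[U]$ and is independent of the error vector $\boldsymbol\epsilon$. Integration by parts gives
$$E(U^*F)=E\Big\{F\sum_{r=1}^D\sqrt{r!}\,\sigma^{-r}\langle U_r^*,H_r(\boldsymbol\epsilon/\sigma)\rangle\Big\}.$$
The sum has conditional mean zero given $\omega_k$, and norm at most $\{\sqrt D/(\sigma\theta)\}^D[U^*]\le[U]$.

We have found $W=G+W'$ with $E(xF)=E(WF)$, $E(W'\mid\omega_k)=0$ and $\|W'\|\le2[U]\le\delta$. Thus $EW^2\le EG^2+\delta^2=E\hat x^2$, and
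$$E(x-F)^2=Ex^2-2E(WF)+EF^2\ge Ex^2-EW^2\ge\mathcal R(x;n,1).\qquad\square$$

### A.2. Proof of Theorem 2

(i) Let $w_t=\max\{40\sigma^2,2^{-t}(\sigma^2+K)\}$. We show by induction that after $t$ rounds,
$$\sigma^2+\sum_k\|\hat f_k-f_k\|^2\le w_t.$$
This holds for $t=0$. Suppose it holds with $w=w_t$.

Given the past, the noise $\xi$ in the $k$th partial residual is independent of $V_k$. It is the sum of $\epsilon$ and independent centered terms bounded by $3$, and has variance at most $w$. Hence $Ee^{\lambda\xi}\le e^{\lambda^2w}$ for $|\lambda|\le1/3$, so $\xi$ has level $w$.

Order the groups so that $N_1(w)\ge\dots\ge N_K(w)$, and let $i\ge w/40$. By (1.2), some $k\le i$ has $N_k(i)\le N_k(\sigma^2+i)\le n^*$. By (A1),
$$N_i(w)\le N_k(w)\le n^*\max\{w/i,(w/i)^J\}\le40^{J-1}n^*w/i.$$
So (A2) applies to all such $i$, and their new squared errors sum to at most
$$\sum_{i\le K}\frac{w}{40\,i\log(eK)}\le\frac w{40}.$$
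The other groups, fewer than $w/40$, contribute at most $9$ each. Since $\sigma^2\le w/40$, the new total is at most $11w/40\le w_{t+1}$.

Now $w_T=40\sigma^2$, and $N_k(40\sigma^2)\le40^JN_k(\sigma^2)\le40^Jn^*$. Thus (A2) applies to every group in the last round. A union bound finishes the proof.

(ii) We have $\sigma^2+|S|\le2\Gamma w$. By (A1), $N_k(w)\ge n^*/(2\Gamma)^J$ for $k\in S$, and (A3) gives $r_k(2n,w)\ge\gamma$. If $w=\sigma^2$, the inequality $\mathcal R(x)\ge\mathcal R(x;n,w)$ follows by conditioning on the other groups. Otherwise $|S|=\Gamma w$ and $w/\sigma^2\le K$, so Theorem 1 applies. Finally, $r_k(n,w)\ge r_k(2n,w)$. $\square$

### A.3. Proof of Proposition 1

We follow one run, chosen according to $\beta$ and $g$. Each part has size $m_0\ge m/(CL)$.

*One step.* Take $j=j_\ell$ in (3.2). Expand $y^j$ binomially. By minimality of $j_\ell$,
$$Ez=\mu\beta,\qquad\mu=c\,(u^\top\beta)^{\ell-1-2a},\qquad c=E\{g(Z)^jh_\ell(Z)\}\ne0.$$

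We have $\|y\|_r\le Cr\sqrt w$. Gaussian hypercontractivity states that $\|P\|_r\le(r-1)^{\ell/2}\|P\|$ for polynomials $P$ of degree $\ell$ and $r\ge2$. In any fixed unit direction, a summand of (3.2) therefore has $L^r$ norm at most $(Cr)^C(w^jp^a)^{1/2}$. Apply the Marcinkiewicz–Zygmund and Markov inequalities with $r=\lceil10L\rceil$. Outside an event of probability $e^{-8L}$, at every step of the run, $z-\mu\beta$ is bounded by $\tau$ in each coordinate and in the direction $\beta$, where
$$\tau^2=(CL)^Cw^jp^a/m\le\varepsilon w^jp^a/N.$$
The sample size condition makes $\varepsilon$ as small a constant as we wish. Put $\kappa=\mu^2/(p\tau^2)$. Two consequences follow.

(a) If $\kappa\ge4/p$, the new squared correlation with $\beta$ is at least
$$\frac{\mu^2/4}{2\mu^2+2p\tau^2}\ge\frac{\min(1,\kappa)}{16}.$$

(b) Truncation to $s$ coordinates gives a vector within $6\sqrt s\,\tau/|\mu|$ of $\pm\beta$. Indeed, on the union of the two supports $z$ is within $\sqrt{2s}\,\tau$ of $\mu\beta$, and keeping the $s$ largest coordinates gives its best $s$-sparse approximation.

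*Stage S1.* We show that the squared correlation $q$ reaches $1/16$. In (3.1), the term $\ell=1$ increases in $q$ and the others do not. The maximum is therefore attained at an endpoint or a crossing, which leaves four cases.

1. $N=s^\ell w^{j_\ell}$ for some $\ell$. Start at a coordinate with $\beta_i^2\ge1/s$, and make one step of type $(j_\ell,\ell,0)$. Then $s\tau^2/\mu^2\le\varepsilon/c^2$, and (b) applies.

2. $N=p^{\ell/2}w^{j_\ell}$ with $\ell$ even. Start with $q\ge1/p$ and use type $(j_\ell,\ell,\ell/2-1)$ throughout. Then $\kappa\ge c^2q/\varepsilon\ge64q$.

3. $N=p^{\ell/2}w^{j_\ell}$ with $\ell\ge3$ odd. Put $\bar q=p^{-1/2}$, and begin with type $(j_\ell,\ell,(\ell-1)/2)$.

4. $N=p\bar qw^{j_1}=p\bar q^{2-\ell}w^{j_\ell}$, with $\ell\ge2$ and $p^{-1/2}\le\bar q\le1$. Begin with type $(j_1,1,0)$.

In cases 3 and 4, the first step has $\kappa\ge c^2\bar q/\varepsilon$, so (a) gives $q\ge\bar q/16$. Continue with type $(j_\ell,\ell,0)$. While $q\ge\bar q/16$,
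$$\kappa\ge\frac{c^2q^{\ell-1}}{\varepsilon\bar q^{\,\ell-2}}\ge64q.$$
In cases 2–4, (a) now shows that each step raises $q$ to at least $\min(4q,1/16)$. So $\lceil\log_2p\rceil$ steps suffice, and we truncate trivially to $p$ coordinates.

*Stages S2 and S3.* Use type $(1,\ell^*,0)$. Now $|\mu|$ is bounded below, so (b) gives $1-\chi^2\le(CL)^Csw/m$ for $\chi=\hat\beta^\top\beta$.

The coefficient $\tilde g_\ell$ has mean $\hat g_\ell\chi^\ell$. Its variance is at most $Cw/m_0$, since $E(y^2\mid v)\le Cw$. The expected squared error of the series in S3 is thus at most
$$\sum_{\ell\le r}\hat g_\ell^2(1-\chi^{2\ell})+\sum_{\ell>r}\hat g_\ell^2+\frac{Crw}{m_0}\le\frac{(CL)^Csw}{m}.$$
With probability at least $1-e^{-10L}$, one repetition has at most twice this error. Clipping and centering do not increase it.

*Stage S4.* If a candidate differs from $f$ by $\Delta$, its excess loss is $\Delta^2-2\xi\Delta$, with mean $\|\Delta\|^2$. Since $|\Delta|\le3$, the $t$th absolute moment of the excess loss is at most $t!\,\|\Delta\|^2(C\sqrt w)^t$ for $t\ge2$. By Bernstein's inequality, with probability at least $1-e^{-10L}$, all empirical excess losses are within $\|\Delta\|^2/2+CwL/m_0$ of their means. The selected error is therefore at most three times the best one plus $CwL/m_0$.

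The selected $\hat f$ is a function of its own $\hat\beta^\top v$. With $\chi=\hat\beta^\top\beta$ for that candidate,
$$\|\hat f-f\|^2\ge\sum_\ell\hat g_\ell^2(1-\chi^{2\ell})\ge Eg(Z)^2(1-\chi^2).$$
Since $\min_\pm|\hat\beta\pm\beta|^2\le2(1-\chi^2)$, the proof is complete. $\square$

### A.4. Proof of Proposition 2

We adapt the cumulant method of Schramm and Wein (2022). Throughout, $\operatorname{cum}$ denotes a joint cumulant under the prior, with the predictors fixed. Put $\chi=\beta^\top\beta'$, where $\beta'$ is an independent copy of $\beta$.

*Step 1. A dual variable.* Let $\varphi_w$ be the $N(0,w)$ density, and put $p_i(y;\beta)=\varphi_w\{y-g(\beta^\top v_i)\}$. For $I\subseteq\{1,\dots,m\}$, define
$$c_I(y_I)=\operatorname{cum}\big(x,(p_i(y_i;\cdot))_{i\in I}\big),\qquad W_I=\frac{c_I(y_I)}{\prod_{i\in I}p_i(y_i;\beta)}.$$
For $i\in I$, the integral of $c_I$ over $y_i$ vanishes, because one argument of the cumulant becomes constant. Hence the $W_I$ are orthogonal.

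Let $F=\prod_{i\in A}y_i^{\alpha_i}$ with $|A|\le D$, and put $\Psi_i=\int y^{\alpha_i}p_i(y;\beta)\,dy$. Given the predictors, $E(W_IF)$ vanishes unless $I\subseteq A$. In that case it equals $\operatorname{cum}(x,(\Psi_i)_{i\in I})\,E\prod_{i\in A\setminus I}\Psi_i$. By the moment–cumulant recursion, these terms sum to $E(x\prod_{i\in A}\Psi_i)=E(xF)$. As at the end of Section A.1,
$$\mathcal R(x;m,w)\ge Ex^2-\sum_{|I|\le D}EW_I^2. \tag{A.8}$$
Since $\chi$ is symmetric and $E\chi^2\le1/s$, we have $EW_\emptyset^2=\sum_\ell\hat\psi_\ell^2E\chi^\ell\le E\psi(Z)^2/s$.

*Step 2. Hermite expansion.* Every $p_i(y;\beta)$ is at least $\underline p(y)=\varphi_w(|y|+1)$. Write
$$\varphi_w\{y-g(t)\}=\sum_\ell a_\ell(y)h_\ell(t),\qquad\lambda_\ell=\int a_\ell(y)^2/\underline p(y)\,dy.$$
Multilinearity of cumulants and Hermite orthogonality give, for $|I|=t\ge1$,
$$EW_I^2\le\sum_{\ell_0,\dots,\ell_t\ge1}\hat\psi_{\ell_0}^2\lambda_{\ell_1}\cdots\lambda_{\ell_t}\,|c_{\boldsymbol\ell}|^2,\qquad c_{\boldsymbol\ell}=\operatorname{cum}(\beta^{\otimes\ell_0},\dots,\beta^{\otimes\ell_t}). \tag{A.9}$$

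For $w\ge1$, rescaling gives $\int\sup_{|b|\le1}|\varphi_w^{(j)}(y-b)|^2/\underline p(y)\,dy\le C_jw^{-j}$. Taylor expansion in $g$ to order $j_\ell$, and Parseval's identity, yield
$$\lambda_\ell\le Cw^{-j_\ell}\quad(\ell\le\ell^*),\qquad\sum_{\ell\ge1}\lambda_\ell\le C/w. \tag{A.10}$$
If $j_\ell=\infty$, the whole Taylor series shows that $\lambda_\ell=0$.

*Step 3. Cumulants of the prior.* Put $\ell_+=\ell_0+\dots+\ell_t$. For any $q$ in the interval in (3.1), put $\nu=\bar pq^2\ge1$. We claim that
$$|c_{\boldsymbol\ell}|^2\le(t+1)^{2t}\min\big\{E|\chi|^{\ell_+},\ (2\ell_+q)^{\ell_+}\nu^{-t}\big\}. \tag{A.11}$$
The expansion of a cumulant in products of moments has absolute coefficients summing to at most $(t+1)^t$. Since $|E\beta^{\otimes\ell}|^2=E\chi^\ell$, Hölder's inequality gives the first bound.

For the second, insert (3.3) in all $\ell_+$ tensor slots. Different assignments of blocks to slots give orthogonal tensors. Consider an assignment using $c$ blocks. Its cumulant vanishes by sign symmetry unless each block is used an even number of times, which forces $2c\le\ell_+$. It vanishes by independence unless shared blocks connect all $t+1$ arguments, which forces $\ell_+-c\ge t$.

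Every product of moments contains at least $c$ factors $E\eta_b^{\otimes e}$ with $e\ge1$, each of norm at most $M^{-1/2}$. The assignment thus contributes at most $(t+1)^{2t}s^{-\ell_+}M^{-c}$. There are at most $\ell_+^{\ell_+}$ partitions of the slots, and at most $s^c$ assignments for a partition with $c$ classes. As $sM\ge\bar p/2$ and $1/s\le q/\nu$,
$$s^{c-\ell_+}M^{-c}=(sM)^{-c}s^{-(\ell_+-2c)}\le(2q^2/\nu)^c(q/\nu)^{\ell_+-2c}\le(2q)^{\ell_+}\nu^{-t}.$$
This proves (A.11). The case $t=0$, $q=\bar p^{-1/2}$ also gives $E\chi^u\le(2u/\sqrt{\bar p})^u$ for even $u$.

*Step 4. Summation.* Let $u=2D\lceil\log(eN)\rceil$ and $A=6u$. We show that, for $|I|=t$ with $1\le t\le D$,
$$EW_I^2\le(t+1)^{2t}(CA^{2J}/N)^t. \tag{A.12}$$
If $\bar p<A^2$, then $N\le wA^{2J}$, and (A.12) follows from (A.9)–(A.11) and $|\chi|\le1$.

Otherwise, let $q^*$ attain the maximum in (3.1), and take $q=\min(q^*,1/A)$. This lies in the permitted interval, and $q^*/A\le q\le q^*$. Hence $w^{-j_\ell}q^\ell\le A\nu/N$ for every term of (3.1). Since $Aq\le1$ and $j_{\ell^*}=1$, (A.10) gives
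$$\sum_{\ell\ge1}\lambda_\ell(Aq)^\ell\le CA^{J+1}\nu/N.$$
By the second bound in (A.11), the terms of (A.9) with $\ell_+\le u$ sum to at most $(t+1)^{2t}(CA^{J+1}/N)^t$. For the others, use the first bound and
$$E|\chi|^{\ell_+}\le E\chi^u\le3^{-u}\le N^{-t}.$$
They sum to at most $(t+1)^{2t}(C/N)^t$. This proves (A.12).

The nonempty sets in (A.8) therefore contribute at most $\sum_{t\ge1}\zeta^t$, where $\zeta=Cm(D+1)^2A^{2J}/N$. This is at most $2\zeta$ if $\zeta\le1/2$. Otherwise the asserted bound is negative for large $C$, and holds trivially. $\square$

### A.5. Proofs of Theorem 3 and its consequences

Proposition 1 and $N_k(w)\ge s_kw$ give (A2), with $\Lambda=(CL)^C$ and $\eta=e^{-4L}$. By Theorem 2(i), the noise in the last round has level $40\sigma^2$. Applying Proposition 1 to that round proves Theorem 3(i).

For the relevant $w$, $\log N_k(w)\le CL$. Proposition 2 with $\psi=g_k$ gives (A3), with $\gamma=\min_{g\in\mathcal G}Eg(Z)^2/4$ and $\Lambda'=(CDL)^C$. Theorem 2(ii) reduces each $k\in S$ to a one-group model with $N_k(w)\ge n^*/(CDL)^C$. Apply Proposition 2 there with $\psi=g_k$ and with $\psi=h_2$. The statistic $\langle H_2(V_{k0}),\widehat M\rangle$ estimates $h_2(\beta_k^\top V_{k0})$ with risk at most $E\|\widehat M-\beta_k\beta_k^\top\|_F^2$. This proves Theorem 3(ii).

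For Corollary 1, order the groups so that $s_1\ge\dots\ge s_K$. Then $n^*=\max_i(\sigma^2+i)s_i$. Thus $n^*\le\sigma^2s_1+\sum_is_i$, while $\sigma^2s_1\le n^*$ and $\sum_is_i\le n^*\log(eK)$.

For Corollary 2, $n^*=N(K+1)$ and $j_1=2$. The terms of (3.1) with $1<\ell'<\ell$ have $j_{\ell'}\ge2$, so they are at least the first term. It remains to maximize $\min(\bar pqw^2,\bar pq^{2-\ell}w)$. The right endpoint, the crossing $q=w^{-1/(\ell-1)}$, and the left endpoint give the three stated terms.

For Remark 2, replace S1 by all points of a $1/2$-net of the $s$-sparse unit vectors, of size at most $(5p)^s$. One point has squared correlation at least $1/16$ with $\beta$. The proof of Proposition 1 then holds with $N(w)=sw$, the union bound in S4 costing $CswL/m_0$. Theorem 2(i) and the calculation for Corollary 1 give the claim. $\square$
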